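\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{When Affine Distributed Controllers Suffice for Linear Quadratic
Gaussian Mean Field Social Systems: A Graph Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear quadratic Gaussian social control of clusters of agents on a
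directed graph, and ask on which graphs affine controllers achieve the optimal
distributed cost at finite population size. Agents observe the states in their
own and neighboring clusters, coupling follows the edges, the noise is
nondegenerate, and all clusters have the same ratio of control authority to
noise. Under these assumptions, the infima over affine and over arbitrary
distributed controllers agree for all system data if and only if every cluster
is either observed by all clusters that it can reach, or observed only by
clusters with its own neighbor set. This class includes graphs that are not
partially nested. On it, the optimal cost is given by Riccati equations and
deterministic problems whose dimension is independent of the population size.
On every other graph there are time-invariant systems for which affine
controllers lose a factor of at least $4/3-\delta$, for any $\delta>0$.
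\end{abstract}

\section{Introduction}
Mean field social control seeks simple strategies for many cooperating agents
that are coupled through population averages \cite{HCM}. Liang, Wang and Zhang
\cite{LWZ} divide the agents into $K$ clusters joined by a communication graph.
Each cluster estimates the mean fields that it cannot observe, and the resulting
affine controller loses $O(1/\sqrt{\min_qN_q})$ per agent against the
centralized optimum, where $N_q$ are the cluster sizes. In related models the
loss is known to be at most of the order of the inverse population size
\cite{AM,HY}; see also \cite{BSSBY} for general systems with subteams. The order
of the bound in \cite{LWZ} is the same for every graph. It leaves open what the
best controller on a given graph is, and whether it may be sought among affine
ones.

The difficulty is that a cluster can use its own motion to tell one neighbor
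about another. On a transitive graph there is nothing to tell. The information
is then partially nested, so affine controllers are optimal \cite{HC} and are
given by Riccati equations \cite{SP,LL}. Without partial nestedness, nonlinear
controllers can do better \cite{Wit}. Exact criteria for affine optimality are
known for two-stage problems \cite{BB}, recently including Witsenhausen's own
\cite{LuLi}, and a multistage version has been solved under a restriction to
linear signaling \cite{ZB}. Chen and G\"und\"uz compute the capacity of a
controlled plant as a channel \cite{CG1} and design a signaling scheme for a
leader and a follower \cite{CG2}. Linear schemes are also optimal for certain
problems with a dedicated channel or an information cost, see
\cite[Ch.~16]{LS} and \cite{TEM}. We know of no result that determines the
graphs on which affine control suffices.

In this paper we determine them, for Gaussian systems with nondegenerate noise,
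state observations, coupling along edges, and a common signaling index
$\|\Sigma_q^{-1}B_qR_q^{-1/2}\|$. The last assumption holds when the agents have
the same actuators, control weights and noise intensities, however different
their drifts and state costs are. Call a cluster \emph{public} if every cluster
that it can reach observes it, and \emph{private} if all clusters that observe
it have the same neighbor set. Under the assumptions above, our contributions
are the following.
\begin{itemize}
\item If every cluster is public or private, affine controllers approach the
optimum over all distributed controllers, for all cluster sizes. We give the
controllers and a formula for the optimal cost (Theorem~\ref{th:suff}).
\item If some cluster is neither, there are time-invariant systems, of
sufficiently large state dimension, on which every affine controller loses a
factor of at least $4/3-\delta$ (Theorem~\ref{th:nec}).
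\end{itemize}
For example, affine control suffices on $1\leftrightarrow2\to3$ and on a complete
graph with one directed edge removed. It does not on $1\to2\to3$ or on
$1\leftrightarrow2\leftrightarrow3$.

Several ingredients come from earlier work. The link between signal energy and
information is due to Duncan \cite{Dun}, and our use of a time-reversed law
follows the spirit of F\"ollmer \cite{Fol}. Conditional independence of private
states is familiar from control sharing \cite{Mah}, and splitting the cost by
noise sources from \cite{SP,LL}. Our deterministic problem resembles the channel
gain problem of \cite{TZUS}. The counterexamples use quantization as in
\cite{Wit,MS} and modulo-lattice coding as in \cite{ZSE}.

Section~\ref{s:form} states the problems. Section~\ref{s:aff} constructs affine
controllers, and Section~\ref{s:opt} proves the matching lower bound.
Section~\ref{s:nec} shows that the graph condition is necessary, and
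Section~\ref{s:con} concludes.

Notations: $|x|_Q^2=x^\top Qx$, $\|\cdot\|$ is the operator norm, and
$D(\cdot\|\cdot)$ is relative entropy. If the rows of a vector or matrix $X$ are
grouped by clusters, then $X_S$ consists of the rows of the clusters in $S$, and
$\iota_S$ pads such rows with zeros. As an exception,
$\Sigma_S=\diag(\Sigma_q,q\in S)$. Integrals without limits are over $[0,T]$, and
all filtrations are completed.

\section{Problem Formulation}\label{s:form}
\subsection{Network topology}
Cluster $q\in\{1,\dots,K\}$ consists of a set $\cI_q$ of $N_q\ge1$ agents. Its
neighbor set $\cN_q$ consists of the clusters that it observes, and $p\in\cN_q$
is drawn as an edge $p\to q$. Throughout, $q\in\cN_q$, and the coupling weights
satisfy $m_{qp}=0$ for $p\notin\cN_q$. We say that $p$ \emph{reaches} $q$ if there
is a directed path from $p$ to $q$.

\begin{definition}
Cluster $s$ is public if $s\in\cN_q$ whenever $s$ reaches $q$. It is private if
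$\cN_q=\cN_s$ whenever $s\in\cN_q$. Condition {\rm(G)} is that every cluster is
public or private.
\end{definition}

Transitive graphs are those in which every cluster is public. A \emph{team}
$\tau$ is a maximal set of clusters with the same neighbor set. Its members
observe one another, so they reach the same set $\cD_\tau$ of clusters. Let
$O_\tau$ be the set of its public members and $S_\tau=\tau\setminus O_\tau$.
Every cluster in $\cD_\tau$ observes $O_\tau$. Under (G), the clusters in
$S_\tau$ are observed only within $\tau$. Moreover $O_\tau\neq\emptyset$, since
otherwise no edge would leave $\tau$ and all its members would be public.

\subsection{Dynamics and costs}
Let $x_q^K$ and $u_q^K$ be the averages of $x_i\in\mathbb{R}^n$ and
$u_i\in\mathbb{R}^m$ over $\cI_q$, and let $z_q^K=K^{-1}\sum_pm_{qp}x_p^K$. The
dynamics and the social cost have the form used in \cite{LWZ}:
\begin{align*}
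dx_i&=(A_qx_i+B_qu_i+G_qz_q^K)dt+\Sigma_qdw_i,\qquad i\in\cI_q,\\
J(\mathbf u)&=\sum_q\sum_{i\in\cI_q}\E\Big\{\int
\big(|x_i-\Gamma_qz_q^K|^2_{Q_q}+|u_i|_{R_q}^2\big)dt
+|x_i(T)-\Gamma_qz^K_q(T)|^2_{H_q}\Big\}.
\end{align*}
The matrices are constant, with $Q_q,H_q\succeq0$ and $R_q\succ0$. We assume the
following.

\medskip
(A1) The $w_i$ are $n$-dimensional standard Brownian motions, each $\Sigma_q$ is
invertible, and $x_i(0)\sim N(\bar m_q,\Xi_q)$ with $\Xi_q\succ0$. All initial
states and Brownian motions are independent.

(A2) The signaling index $\|\Sigma_q^{-1}B_qR_q^{-1/2}\|$ has the same value
$\kappa>0$ for all $q$.

\subsection{Main problems}
Let $(\mathcal F_t)$ be generated by the initial states and Brownian motions. A
\emph{distributed control} is a square-integrable $(\mathcal F_t)$-progressive
process $\mathbf u$ such that $u_i$, $i\in\cI_q$, is adapted to
\[
\sigma\big(x_j(s):s\le t,\ j\in\cI_p,\ p\in\cN_q\big).
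\]
The filtrations in \cite{LWZ} also contain the noises $w_j$. A state and its
noise determine the drift, which would turn every actuator into a noiseless
channel. We keep only the states, which are all that the controller of
\cite{LWZ} uses.

A control is \emph{affine} if, for almost every $t$, the entries of
$\mathbf u(t)$ lie in the $L^2$-closed span of the constants, the initial states
and the Brownian increments. This covers time-varying affine feedback with
arbitrary memory. Let $J_*$ and $J_{\rm aff}$ be the infima of $J$ over all
distributed controls and over the affine ones.

\begin{problem}[P1]
Find the graphs on which $J_{\rm aff}=J_*$ for all data satisfying (A1) and (A2).
\end{problem}
\begin{problem}[P2]
On these graphs, find $J_*$ and controllers whose costs tend to it.
\end{problem}

\section{Affine Distributed Controllers}\label{s:aff}
In this section and the next we assume (G), (A1) and (A2).

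\subsection{Cost decomposition and Riccati equations}
Define the scaled mean fields
\[
X_q=\sqrt{N_q}\,x_q^K,\qquad U_q=\sqrt{N_q}\,R_q^{1/2}u_q^K,\qquad
W_q=N_q^{-1/2}\sum_{i\in\cI_q}w_i .
\]
Put $\mu_{qp}=\sqrt{N_q/N_p}\,m_{qp}/K$, $\mathbf\Gamma=[\mu_{qp}\Gamma_q]$ and
\begin{gather*}
\bA=\diag(A_q)+[\mu_{qp}G_q],\qquad \bB=\diag(B_qR_q^{-1/2}),\qquad
\bS=\diag(\Sigma_q),\\
\mathbf Q=(I-\mathbf\Gamma)^\top\diag(Q_q)(I-\mathbf\Gamma),\qquad
\mathbf H=(I-\mathbf\Gamma)^\top\diag(H_q)(I-\mathbf\Gamma).
\end{gather*}
Then $dX=(\bA X+\bB U)dt+\bS dW$. Consider the standard Riccati equations
\begin{align*}
-\dot P_q&=A_q^\top P_q+P_qA_q+Q_q-P_qB_qR_q^{-1}B_q^\top P_q,&P_q(T)&=H_q,\\
-\dot\Pi^\tau&=\bA^\top\Pi^\tau+\Pi^\tau\bA+\mathbf Q-(L^\tau)^\top L^\tau,
&\Pi^\tau(T)&=\mathbf H,
\end{align*}
where $L^\tau$ is $\bB^\top\Pi^\tau$ with the rows outside $\cD_\tau$ set to
zero. Define $\Pi^0$ and $L^0$ in the same way, keeping all rows. Let
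$c_0=|\E X(0)|^2_{\Pi^0(0)}$ and
\begin{align*}
c_{\rm loc}&=\sum_q(N_q-1)\Big[\tr(P_q(0)\Xi_q)
+\int\tr(P_q\Sigma_q\Sigma_q^\top)dt\Big],\\
c_\tau&=\sum_{q\in\tau}\Big[\tr(\Pi^\tau_{qq}(0)\Xi_q)
+\int\tr(\Pi^\tau_{qq}\Sigma_q\Sigma_q^\top)dt\Big].
\end{align*}
Separating cluster averages from deviations, as in \cite[Lemma~2]{LWZ}, and
completing the square for the deviations gives
\begin{equation}\label{e:split}
J(\mathbf u)=\mathcal J(X,U)+c_{\rm loc}+\sum_i\E\int|v_i|^2dt,
\end{equation}
where
\begin{align*}
\mathcal J(X,U)&=\E\int(|X|_{\mathbf Q}^2+|U|^2)dt+\E|X(T)|^2_{\mathbf H},\\
v_i&=R_q^{1/2}(u_i-u_q^K)+R_q^{-1/2}B_q^\top P_q(x_i-x_q^K).
\end{align*}
Suppose that $U^\tau$ is adapted, square-integrable and zero outside $\cD_\tau$,
and that
\begin{equation}\label{e:layer}
dX^\tau=(\bA X^\tau+\bB U^\tau)dt+\bS\iota_\tau dW_\tau,\qquad
X^\tau(0)=\iota_\tau\big(X_\tau(0)-\E X_\tau(0)\big).
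\end{equation}
Another completion of the square gives
\begin{equation}\label{e:square}
\mathcal J(X^\tau,U^\tau)=c_\tau+\E\int|U^\tau+L^\tau X^\tau|^2dt .
\end{equation}

\subsection{Cluster mean field estimators}
Fix a team $\tau$ and write $S=S_\tau$, $O=O_\tau$. A \emph{gain} is a
deterministic square-integrable function $F(t)\in\mathbb R^{mK\times n|S|}$ whose
rows outside $\tau$ vanish. By (G), the rows of $\bA\iota_S+\bB F$ outside $\tau$
vanish as well. Put
\[
A_F=(\bA\iota_S+\bB F)_S,\qquad C_F=\Sigma_O^{-1}(\bA\iota_S+\bB F)_O .
\]
For integrable $\Delta(t)\succeq0$, let $V$ solve the filtering Riccati equation
\begin{equation}\label{e:V}
\dot V=A_FV+VA_F^\top+\Sigma_S\Sigma_S^\top-V(C_F^\top C_F+\Delta)V,\qquad
V(0)=\diag(\Xi_q,q\in S),
\end{equation}
and define
\begin{align*}
\ell_\tau(F,\Delta)&=\int\tr\big[(F+L^\tau\iota_S)V(F+L^\tau\iota_S)^\top
+\kappa^{-2}\Delta V\big]dt,\\
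\ell_\tau^*&=\inf\{\ell_\tau(F,0):F\text{ is a bounded gain}\}.
\end{align*}
If $S$ is empty, all terms involving $S$ are absent and $\ell_\tau^*=0$.

Choose a bounded gain $F_\tau$ for each team, and let $V_\tau$ solve \eqref{e:V}
with $\Delta=0$. The estimators are
\begin{equation}\label{e:est}
\begin{split}
d\bar X^0&=(\bA-\bB L^0)\bar X^0dt,\\
d\bar X^\tau&=(\bA-\bB L^\tau)\bar X^\tau dt
+(\iota_{O_\tau}\Sigma_{O_\tau}+\iota_{S_\tau}V_\tau C_{F_\tau}^\top)d\bar\nu_\tau,\\
d\bar\nu_\tau&=\Sigma_{O_\tau}^{-1}
\big[dX_{O_\tau}-(\bA\bar X+\bB\bar U)_{O_\tau}dt\big],
\end{split}
\end{equation}
where $\bar X=\bar X^0+\sum_\tau\bar X^\tau$ and
$\bar U=-L^0\bar X^0-\sum_\tau L^\tau\bar X^\tau$. The initial values are
$\bar X^0(0)=\E X(0)$ and
$\bar X^\tau(0)=\iota_{O_\tau}(X_{O_\tau}(0)-\E X_{O_\tau}(0))$. Unlike those of
\cite{LWZ}, these estimates of the unobserved mean fields are corrected by
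innovations.

\subsection{Distributed controllers}
For $i\in\cI_q$ and $q\in\tau$, set
\begin{equation}\label{e:ctrl}
u_i=-R_q^{-1}B_q^\top P_q(x_i-x_q^K)
+N_q^{-1/2}R_q^{-1/2}\big(\bar U+F_\tau(X-\bar X)_{S_\tau}\big)_q .
\end{equation}

\begin{lemma}\label{l:ach}
The control \eqref{e:ctrl} is distributed and affine. Its cost is
$c_{\rm loc}+c_0+\sum_\tau(c_\tau+\ell_\tau(F_\tau,0))$.
\end{lemma}
\begin{proof}
The closed loop is a linear stochastic differential equation with bounded
coefficients, so the control is affine. The matrix $\bA$ preserves the space of
vectors supported on $\cD_\sigma$, for every team $\sigma$. Hence
$\bar X^\sigma$, $\bA\bar X^\sigma$ and $L^\sigma\bar X^\sigma$ are supported
there. It follows that the equations \eqref{e:est} of the teams $\sigma$ with
$q\in\cD_\sigma$ form a closed system. This system is driven by the corresponding
$X_{O_\sigma}$, which $q$ observes, and it determines $\bar U_q$ and
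$\bar X_{S_\tau}$. Thus the control is distributed.

Summing \eqref{e:est} shows that $\bar X=X$ on the public clusters. The errors
$e_\tau=(X-\bar X)_{S_\tau}$ therefore satisfy
\[
d\bar\nu_\tau=C_{F_\tau}e_\tau dt+dW_{O_\tau},\qquad
de_\tau=A_{F_\tau}e_\tau dt+\Sigma_{S_\tau}dW_{S_\tau}
-V_\tau C_{F_\tau}^\top d\bar\nu_\tau .
\]
The covariance of $e_\tau$ is $V_\tau$, as both solve the same linear equation.
The pairs
\[
X^\tau=\bar X^\tau+\iota_{S_\tau}e_\tau,\qquad
U^\tau=-L^\tau\bar X^\tau+F_\tau e_\tau
\]
solve \eqref{e:layer}. They are centered and mutually independent, and together
with $(\bar X^0,-L^0\bar X^0)$ they sum to $(X,U)$. Finally,
$U^\tau+L^\tau X^\tau=(F_\tau+L^\tau\iota_{S_\tau})e_\tau$ and $v_i=0$. Apply
\eqref{e:split} and \eqref{e:square}.
\end{proof}

The term $\Delta$ represents additional information about $X_S$. The next lemma,
a chattering argument, shows that a public member of the team can supply it with
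a rapidly oscillating gain.

\begin{lemma}\label{l:dither}
For every gain $F$ and every integrable $\Delta\succeq0$, we have
$\ell_\tau(F,\Delta)\ge\ell_\tau^*$.
\end{lemma}
\begin{proof}
If the coefficients $A_F$ and $C_F^\top C_F+\Delta$ in \eqref{e:V} converge weakly
in $L^1$, then the solutions converge uniformly. Indeed, they lie between zero and
the solutions without the quadratic term, so they are uniformly bounded. They are
equicontinuous by uniform integrability. Every uniform limit solves the limiting
equation, which has a unique solution. By truncation, we may therefore assume that
$F$ and $\Delta$ are bounded.

By (A2), there is a unit vector $a$ supported on $O$ with
$|\bS^{-1}\bB a|=\kappa$. Let $\omega(t)\in\mathbb R^{n|S|}$ be bounded and
periodic, with mean zero and with the mean of $\omega\omega^\top$ equal to $I$.
Set
\[
F_k(t)=F(t)+\kappa^{-1}a\,\omega(kt)^\top\Delta(t)^{1/2}.
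\]
Then $A_{F_k}=A_F$. By the Riemann--Lebesgue lemma, we have the weak limits
\begin{align*}
C_{F_k}^\top C_{F_k}&\rightharpoonup C_F^\top C_F+\Delta,\\
(F_k+L^\tau\iota_S)^\top(F_k+L^\tau\iota_S)&\rightharpoonup
(F+L^\tau\iota_S)^\top(F+L^\tau\iota_S)+\kappa^{-2}\Delta .
\end{align*}
Hence $\ell_\tau(F_k,0)\to\ell_\tau(F,\Delta)$.
\end{proof}

\section{Optimality Among All Distributed Controllers}\label{s:opt}
We first split the cost of an arbitrary distributed control among the teams. We
then show that its nonlinear part cannot provide information more cheaply than
the oscillating gain does.

\subsection{Filtering preliminaries}
We use the following classical facts; see \cite{FKK},
\cite[Chs.~5, 7, 8]{LS} and \cite{Fol}.

\begin{lemma}\label{l:facts}
On $[t_0,t_1]$, let $(w,w')$ be a standard Brownian motion for some filtration,
and let $h,b$ be progressive and square-integrable. Let $\gamma$ be a random
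element of a Polish space, measurable at time $t_0$. Let $dy=h\,dt+dw$,
$y(t_0)=0$, and $\cY_t=\sigma(\gamma,y(s):s\le t)$. Write
$\hat f(t)=\E[f(t)|\cY_t]$ and $\tilde f=f-\hat f$.
\begin{itemize}
\item[(a)] The innovation $\nu=y-\int_{t_0}^\cdot\hat h\,ds$ is a
$\cY$-Brownian motion. Every square-integrable $\cY$-martingale is its initial
value plus a stochastic integral with respect to $\nu$.
\item[(b)] If $d\zeta=b\,dt+\sigma dw'$ with $\zeta(t_0)\in L^2$ and $\sigma$
bounded and deterministic, then $d\hat\zeta=\hat b\,dt+\Lambda d\nu$, where
$\Lambda=\E[\tilde\zeta\tilde h^\top|\cY_t]$, and
\[
\tfrac{d}{dt}\E\tilde\zeta\tilde\zeta^\top
=\E[\tilde b\tilde\zeta^\top+\tilde\zeta\tilde b^\top]
+\sigma\sigma^\top-\E\Lambda\Lambda^\top .
\]
\item[(c)] The relative entropy of the law of $(\gamma,y)$ with respect to the
product of the law of $\gamma$ and Wiener measure is
$\frac12\E\int_{t_0}^{t_1}|\hat h|^2dt$.
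\end{itemize}
\end{lemma}

The versions with $\gamma$ follow from the usual ones by conditioning. No higher
moments are needed in (b): by (a), $\Lambda$ is identified by applying It\^o's
formula to both sides of $\E[\zeta Z]=\E[\hat\zeta Z]$, where $Z$ is the integral
of a bounded $\cY$-progressive process against $\nu$.

Now fix a distributed control. Put $y_i=\Sigma_q^{-1}(x_i-x_i(0))$, so that
$dy_i=h_idt+dw_i$. The drift $h_i$ is adapted to the states that agent $i$
observes. For the rest of this section, $\cY_t$ is generated by the states of all
agents in public clusters, and $\mathcal S^\tau_t$ by the states of the agents in
$S_\tau$. Let $h_\tau$ and $\nu_\tau$ collect the drifts and innovations of the
agents in $O_\tau$. By (G), all controls and drifts in team $\tau$ are adapted to
$\cY_t\vee\mathcal S_t^\tau$.

\subsection{Separation of the teams}
\begin{lemma}\label{l:ci}
Given $\cY_t$, the $\sigma$-fields $\mathcal S_t^\tau$ and
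$\bigvee_{\sigma\ne\tau}\mathcal S_t^\sigma$ are independent.
\end{lemma}
\begin{proof}
Let $P$ be the set of public clusters, $S=S_\tau$, and $S'$ the set of remaining
clusters. For a set $C$ of clusters, let $D(C)$ be the relative entropy of the law
of their states on $[0,t]$ with respect to their law under zero drift. The
reference law is a product over clusters. By the chain rule, the conditional
mutual information in question is
\[
D(P\cup S\cup S')+D(P)-D(P\cup S)-D(P\cup S').
\]
By Lemma~\ref{l:facts}(c), $D(C)$ is the sum over the agents in $C$ of the finite
numbers
\[
g_i(C)=\tfrac12\E\int_0^t\big|\E[h_i(s)\,|\,\text{states in $C$ up to $s$}]\big|^2ds,
\]
which increase with $C$. For an agent in $\tau$ we have
$g_i(P\cup S\cup S')=g_i(P\cup S)$. Its contribution is therefore zero if it is
in $S$, and $g_i(P)-g_i(P\cup S')\le0$ if it is in $O_\tau$. The same holds for
agents outside $\tau$, with $S$ and $S'$ exchanged. So the conditional mutual
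information is zero.
\end{proof}

\begin{lemma}\label{l:sep}
We have
\[
\mathcal J(X,U)\ge c_0+\sum_\tau\Big(c_\tau
+\E\int|\iota_\tau\tilde U_\tau+L^\tau\iota_{S_\tau}\tilde X_{S_\tau}|^2dt\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal H_\tau$ be the closed subspace of $L^2$ consisting of the variables
$f+\int\psi^\top d\nu_\tau$, where $f$ is a centered function of the initial
states in $O_\tau$ and $\psi$ is $\cY$-progressive. These spaces are orthogonal to
one another and to the constants. By Lemma~\ref{l:facts}(a), the orthogonal
projection $\pr_\tau$ onto $\mathcal H_\tau$ preserves $\cY_t$-measurability.
Define
\[
X^\tau=\pr_\tau\hat X+\iota_\tau\tilde X_\tau,\qquad
U^\tau=\pr_\tau\hat U+\iota_\tau\tilde U_\tau .
\]
The errors at time $t$ are orthogonal to $L^2(\cY_t)$, and errors of different
teams are orthogonal by Lemma~\ref{l:ci}. Bessel's inequality gives
\[
\mathcal J(X,U)\ge\mathcal J(\E X,\E U)+\sum_\tau\mathcal J(X^\tau,U^\tau),
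\]
and the first term on the right is at least $c_0$. We show that \eqref{e:square}
applies to each remaining term. The lemma then follows by discarding the
$\cY_t$-measurable part of $U^\tau+L^\tau X^\tau$.

First we verify \eqref{e:layer}. Write
$d\hat X=(\bA\hat X+\bB\hat U)dt+d\mathcal M$, where $\mathcal M$ is a
$\cY$-martingale starting at zero. Its block $\mathcal M_\tau$ is a stochastic
integral against $\nu_\tau$ alone. This is immediate for the rows in $O_\tau$, and
follows from Lemmas \ref{l:facts}(b) and \ref{l:ci} for those in $S_\tau$. Hence
\[
d\pr_\tau\hat X=(\bA\pr_\tau\hat X+\bB\pr_\tau\hat U)dt+\iota_\tau d\mathcal M_\tau .
\]
Since $\tilde X$ vanishes on public clusters, (G) gives
$\iota_\tau(\bA\tilde X)_\tau=\bA\iota_\tau\tilde X_\tau$, and so
\[
d\,\iota_\tau\tilde X_\tau=(\bA\iota_\tau\tilde X_\tau+\bB\iota_\tau\tilde U_\tau)dt
+\bS\iota_\tau dW_\tau-\iota_\tau d\mathcal M_\tau .
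\]
The initial values of these two processes are the centered initial mean fields of
$O_\tau$ and $S_\tau$, respectively. Adding the equations gives \eqref{e:layer}.

It remains to show that $\pr_\tau\hat U_q(t)=0$ for $q\notin\cD_\tau$. Clusters
outside $\cD_\tau$ observe only clusters outside $\cD_\tau$. Their joint state
process therefore has their own Brownian motions as its innovation. By
Lemma~\ref{l:facts}(a), each entry of $U_q(t)$ is the value $\eta(t)$ of a
martingale $\eta$ that is adapted to those states and driven by those Brownian
motions. Let $Z=f+\int_0^\cdot\psi^\top d\nu_\tau$ with $f$ as above and $\psi$
bounded. As $d\nu_\tau-\tilde h_\tau dt$ involves only the noises in $O_\tau$,
It\^o's formula gives
\[
\E[\hat\eta(t)Z(T)]=\E[\eta(t)Z(t)]
=\E[\eta(0)f]+\int_0^t\E[\eta\,\psi^\top\tilde h_\tau]ds .
\]
The first term vanishes by independence of the initial states, and the second by
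Lemma~\ref{l:ci}. Such variables $Z(T)$ are dense in $\mathcal H_\tau$.
\end{proof}

\subsection{An entropy inequality and the optimal cost}
\begin{lemma}\label{l:ent}
For each team $\tau$, with the sum taken over the agents in $O_\tau$,
\[
\E\int\Big(|\iota_\tau\tilde U_\tau+L^\tau\iota_{S_\tau}\tilde X_{S_\tau}|^2
+\sum_i|v_i|^2\Big)dt\ge\ell_\tau^* .
\]
\end{lemma}
\begin{proof}
Assume $S=S_\tau\neq\emptyset$ and write $O=O_\tau$. Put $e=\tilde X_S$,
$V=\E ee^\top$, $b=(\bA X+\bB U)_S$ and $\theta=\Sigma_S^{-1}\tilde b$. The
process $\chi=X_S-\int_0^\cdot\hat b\,ds$ satisfies
\[
d\chi=\Sigma_S(\theta\,dt+dW_S),\qquad \chi-\hat\chi=e .
\]

\emph{Step 1: an upper bound on entropy.} Let $\mathbb Q$ be the law of
$X_S(0)+\Sigma_SW_S$. Apply Lemma~\ref{l:facts}(c) to $\chi$ together with the
public states, then to the public states alone, and subtract. The larger
filtration lies between $\cY_t$ and $\cY_t\vee\mathcal S_t^\tau$. By
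Lemma~\ref{l:ci}, the drifts of the other teams have the same conditional
expectations in both filtrations, and cancel. The chain rule gives
\begin{equation}\label{e:up}
2\,\E D\big(\mathrm{Law}(\chi|\cY_T)\,\|\,\mathbb Q\big)
\le\E\int(|\theta|^2+|\tilde h_\tau|^2)dt<\infty .
\end{equation}
In particular, $\chi(t)$ has a conditional density given $\cY_T$. No nonzero
linear functional of it is $\cY_t$-measurable, so the continuous function $V$ is
positive definite.

\emph{Step 2: extracting a gain.} Define
\[
F=\E[\iota_\tau\tilde U_\tau e^\top]V^{-1},\qquad
U^\perp=\iota_\tau\tilde U_\tau-Fe,\qquad \Theta=\Sigma_S^{-1}A_F .
\]
Then $F$ is a gain, $\E[U^\perp e^\top]=0$, and
$\theta=\Theta e+(\bS^{-1}\bB U^\perp)_S$. The scaled cluster averages of
$\tilde h_\tau$ form the vector $C_Fe+(\bS^{-1}\bB U^\perp)_O$. The deviations of
$\tilde h_\tau$ from its cluster averages are
$\Sigma_q^{-1}B_qR_q^{-1/2}\tilde v_i$. By (A2),
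\begin{equation}\label{e:price}
\E(|\theta|^2+|\tilde h_\tau|^2)\le\tr(\Theta V\Theta^\top)+\tr(C_FVC_F^\top)
+\kappa^2\,\E\Big(|U^\perp|^2+\sum_i|v_i|^2\Big).
\end{equation}
Let $\Lambda$ be the coefficient in Lemma~\ref{l:facts}(b) for $\zeta=X_S$. Taking
scaled cluster averages is a linear map with orthonormal rows, so Jensen's
inequality gives $\E\Lambda\Lambda^\top\succeq VC_F^\top C_FV$. Hence $V$ solves
\eqref{e:V} with the integrable function
\[
\Delta=V^{-1}\E[\Lambda\Lambda^\top]V^{-1}-C_F^\top C_F\succeq0 .
\]

\emph{Step 3: a lower bound on entropy.} Let $\Psi(t)$ be a continuous
deterministic square matrix. Take a grid $t_k=k\delta$, $0\le k\le r$, with
$r\delta=T$, and let $\phi_C$ be the centered Gaussian density with covariance
$C$. Under $\mathbb Q$, the samples $\chi_k=\chi(t_k)$ have density
\[
p=\phi_{V(0)}(\chi_0-\E X_S(0))\prod_{k<r}
\phi_{\delta\Sigma_S\Sigma_S^\top}(\chi_{k+1}-\chi_k).
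\]
Given $\cY_T$, consider
\[
p'=\phi_{V(T)}(\chi_r-\hat\chi(T))\prod_{k<r}\phi_{\delta\Sigma_S\Sigma_S^\top}
\big(\chi_{k+1}-\chi_k-\delta\Sigma_S\Psi(t_k)(\chi_{k+1}-\hat\chi(t_k))\big).
\]
Integrating over $\chi_0,\chi_1,\dots$ in this order shows that $p'$ is a
probability density. By Gibbs' inequality, the left side of \eqref{e:up} is at
least $2\E\log(p'/p)$. Put $\xi_k=\Sigma_S^{-1}(\chi_{k+1}-\chi_k)$ and
$\eta_k=e(t_k)+\Sigma_S\xi_k$. Then
\[
2\E\log\frac{p'}p=\log\frac{\det V(0)}{\det V(T)}
+\sum_{k<r}\E\big[2\xi_k^\top\Psi(t_k)\eta_k-\delta|\Psi(t_k)\eta_k|^2\big].
\]
Here $\xi_k$ is a Brownian increment, independent of $e(t_k)$, plus
$\int_{t_k}^{t_{k+1}}\theta\,dt$. The second moments of these integrals sum to
$O(\delta)$, and $e$ is continuous in $L^2$. Using $\E[e\theta^\top]=V\Theta^\top$,
we see that the sum converges, as $\delta\to0$, to
\[
\int\big(2\tr[\Psi(V\Theta^\top+\Sigma_S)]-\tr(\Psi V\Psi^\top)\big)dt .
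\]
By density, the resulting bound holds for all square-integrable $\Psi$. Take
$\Psi=\Theta+\Sigma_S^\top V^{-1}$. The integrand becomes
$\tr(\Theta V\Theta^\top)+2\tr A_F+\tr(\Sigma_S\Sigma_S^\top V^{-1})$. Computing
$\frac d{dt}\log\det V$ from \eqref{e:V}, we obtain
\[
\E\int(|\theta|^2+|\tilde h_\tau|^2)dt\ge
\int\big[\tr(\Theta V\Theta^\top)+\tr(C_FVC_F^\top)+\tr(\Delta V)\big]dt .
\]

Together with \eqref{e:price}, this gives
\[
\E\int\Big(|U^\perp|^2+\sum_i|v_i|^2\Big)dt\ge\kappa^{-2}\int\tr(\Delta V)dt .
\]
Since $U^\perp$ is orthogonal to $e$, the left side in the lemma is at least
$\ell_\tau(F,\Delta)$. Lemma~\ref{l:dither} completes the proof.
\end{proof}

These lemmas solve (P2) and one half of (P1).

\begin{theorem}\label{th:suff}
Assume (G), (A1) and (A2). Then, for all cluster sizes,
\begin{equation}\label{e:value}
J_*=J_{\rm aff}=c_{\rm loc}+c_0+\sum_\tau(c_\tau+\ell_\tau^*).
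\end{equation}
The costs of the controllers \eqref{e:ctrl} tend to $J_*$ along minimizing
sequences of gains.
\end{theorem}
\begin{proof}
By \eqref{e:split} and Lemmas \ref{l:sep} and \ref{l:ent}, every distributed
control costs at least the right side. By Lemma~\ref{l:ach}, $J_{\rm aff}$ is at
most the right side.
\end{proof}

The centralized optimum is \eqref{e:value} with $\Pi^0$ in place of each
$\Pi^\tau$ and without the $\ell_\tau^*$. Its difference from $J_*$ thus depends
on the cluster sizes only through their ratios. For fixed ratios, the least
possible loss per agent is exactly a constant divided by $\sum_qN_q$. On a
transitive graph all $S_\tau$ are empty, (A2) is not used, and we recover the
known partially nested solution.

\section{Necessity of the Graph Condition}\label{s:nec}
We build systems in which one accurate move, or one accurate message, costs about
$\lambda$. When (G) fails, a nonlinear controller will need three of these and
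every affine controller four.

Let $\lambda$ be large, $M=e^\lambda$ and $T=9$. For random variables, $O(\cdot)$
refers to the $L^2$ norm. Implied constants do not depend on $\lambda$. Fix a
smooth $\varphi$ with compact support in $(0,1)$ and $\int\varphi^2dt=1$. Write
$\varphi_j(t)=\varphi(t-j)$ and $\zeta[j]=\int\varphi_j\,d\zeta$.

\subsection{A family of time-invariant systems}
For all clusters, take
\[
m=1,\quad R_q=1,\quad Q_q=\Gamma_q=0,\quad B_q=(1,0,\dots,0)^\top,\quad
\Sigma_q=\diag(1,1,\varepsilon,\dots,\varepsilon),
\]
and choose the weights so that $\mu_{qp}=1$ on every edge. Then (A2) holds.
Superscripts will denote coordinates, and the first coordinate will obey
$dx_i^1=u_idt+dw_i^1$. The \emph{energy} of a control is
$\mathcal E=\sum_i\E\int u_i^2dt$.

Each cluster has a \emph{secret} $\xi_q\sim N(0,e^{4\lambda+1})$, a polynomial
$g_q$, and two \emph{signals}
\[
Y_q(t)=\int_0^tU_q\,ds+W_q^1(t),\qquad Z_q(t)=\xi_q\int_0^tg_q\,ds+W_q^2(t).
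\]
A signal of $p$ may be \emph{sent} to any cluster that $p$ reaches, including $p$
itself. A \emph{penalty} $\pi_d$ at cluster $d$ is a linear combination of
variables $\zeta[j]$, where the signals $\zeta$ are sent to $d$.

\begin{lemma}\label{l:real}
Prescribe the polynomials, the signals to be sent, and penalties at two distinct
clusters. The dimension $n$ and the remaining data can be chosen so that (A1) and
the following properties hold.
\begin{itemize}
\item[(a)] The secret $\xi_q$ is a linear function of the initial states in $q$.
If $\zeta$ is sent to $d$, then $d$ can compute $\zeta[j]$ at time $j+1$ with
error $O(1/M)$.
\item[(b)] Every control with $\mathcal E\le4\lambda$ has
$J=\mathcal E+M\sum_d\E(\pi_d+O(1/M))^2+O(1/M)$.
\item[(c)] For each $p$ there is a $\sigma$-field $\mathcal B_p$, generated by
linear functionals of the initial states and noises and independent of
$(\xi_p,W_p^2,(w_i^1)_i)$, with the following property. The states outside $p$ up
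to time $t$ are determined by $\mathcal B_p$ and the paths up to $t$ of the
$x_i^1$, $i\notin\cI_p$, and of the signals that $p$ sends to other clusters.
\end{itemize}
\end{lemma}
\begin{proof}
Let the third coordinate have zero drift and initial law $N(0,e^{4\lambda+1})$,
and put $\xi_q=X_q^3(0)$. Every other initial coordinate of agent $i$ is a
multiple of $x_i^3(0)$, zero unless specified, plus an independent
$N(0,\varepsilon^2)$ variable. Call the coordinates after the third
\emph{registers}. Each register belongs to one cluster and has zero drift in all
other clusters. The matrices $G_q$ will read only registers. Since $X_q$ has drift
$A_qX_q+B_qU_q+G_q\sum_{p\in\cN_q}X_p$, a register of $q$ can integrate any one
register of a neighbor, exactly so when $\varepsilon=0$.

We describe the system first for $\varepsilon=0$. In cluster $q$, use $A_q$ to
form a chain of integrators with initial values $g_q^{(l)}(0)x_i^3(0)$,
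$0\le l\le\deg g_q$. Its output $g_q(t)x_i^3(0)$ is the drift of $x_i^2$. Then
$X_q^1=Y_q$ and $X_q^2=Z_q$.

To send a signal $\zeta$ from $p$ to $d$, integrate the corresponding coordinate
into a new register of $p$, using $A_p$. Then integrate repeatedly into new
registers, using the matrices $G_q$, first along a path to $d$ and then along the
loop at $d$. The scaled means of these registers are
\[
r_l(t)=\int_0^t\frac{(t-s)^l}{l!}\,d\zeta(s),\qquad l\ge1,
\]
and they belong to $d$ for $l\ge l_0$, where we may take $l_0\ge2$. Integration by
parts gives $\zeta[j]=(-1)^{l_0+1}\int\varphi_j^{(l_0+1)}r_{l_0}dt$, which is (a).

The functions $(T-s)^l$, $l\ge l_0$, span a dense subspace of $L^2[0,T]$. The
drifts of the signals are bounded in $L^2$ when $\mathcal E\le4\lambda$. So, if the
chains are long enough, a linear combination $c^\top X_d(T)$ of the $r_l(T)$,
$l\ge l_0$, is within $1/M$ of $\pi_d$ in $L^2$, uniformly over such controls. Put
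$H_d=Mcc^\top$ at the two penalized clusters and $H_q=0$ elsewhere. The registers
read by $c$ have the same drift for all agents of $d$, so deviations from the
cluster average cost nothing. This is (b).

For $\varepsilon>0$, linearity shows that each state changes by $\varepsilon$
times a Gaussian process that does not depend on the control. Hence (a) and (b)
hold for small $\varepsilon>0$, and so does (A1). For (c), let $\mathcal B_p$ be
generated by all initial perturbations and noises that carry the factor
$\varepsilon$, together with $x_i^3(0)$ and $w_i^2$ for $i\notin\cI_p$. Apart from
these variables, the registers carry only the sent signals out of $p$.
\end{proof}

We use two kinds of \emph{tests}. Each consists of a penalty and a time window,
and the signals in a penalty are sent to its cluster. Polynomials that are not
specified are zero.

\medskip\noindent
\emph{Query $(s,d,j)$.} Here $s$ reaches $d$ and $s\notin\cN_d$. Choose $g_s$
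within $L^2$-distance $e^{-4\lambda}$ of $\lambda\varphi_j+M\varphi_{j+2}$. Then
\begin{equation}\label{e:beacon}
Z_s[j]/\lambda=\xi_s+W_s^2[j]/\lambda+O(1/M),\qquad Z_s[j+2]/M=\xi_s+O(1/M).
\end{equation}
The penalty is $Y_d[j+1]-Z_s[j]/\lambda+Z_s[j+2]/M$. In Lemma~\ref{l:real}(b) we
may, and do, replace it by
\[
\pi_d=Y_d[j+1]-\big(Z_s[j]/\lambda-\xi_s\big).
\]
Thus $d$ receives a rough value of $\xi_s$ and must reproduce its error before the
accurate value arrives. The window is $[j,j+2]$.

\medskip\noindent
\emph{Match $(k,s)$.} Here $s\in\cN_k$ and $k\notin\cN_s$. We require that $g_k=0$
and that $k$ sends no signal to another cluster. The penalty is
\[
\pi_k=Y_s[2]-\big(Z_k[0]+Y_k[1]\big).
\]
Thus $s$ must reproduce a quantity at $k$ that it cannot see. The window is
$[0,3]$.

\subsection{A lower bound for affine controllers}
\begin{lemma}\label{l:steer}
Let $a\in L^2$ be $\mathcal F_j$-measurable. Every control satisfies
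\[
\E\int_j^{j+1}U_q^2dt+M\,\E(Y_q[j]-a)^2\ge\lambda .
\]
If $q$ knows $a$ at time $j$ and $a=O(1)$, then $q$ can achieve
$Y_q[j]=a+O(M^{-1/2})$ with energy $\lambda+O(1)$. We then say that $q$ steers
$Y_q[j]$ to $a$.
\end{lemma}
\begin{proof}
Put $f(t)=\int_j^t\varphi_jdY_q-a$ and $\rho(t)=1/M+\int_t^{j+1}\varphi_j^2ds$. By
It\^o's formula for $f^2/\rho$, the left side equals
\[
\E a^2/\rho(j)+\log(1+M)+\E\int_j^{j+1}(U_q+\varphi_jf/\rho)^2dt .
\]
For the second claim take $U_q=-\varphi_jf/\rho$ and $u_i=U_q/\sqrt{N_q}$. Then
$d(f/\rho)=\varphi_j\,dW_q^1/\rho$, so $\E f(j+1)^2\le M^{-2}\E a^2+M^{-1}$.
\end{proof}

\begin{lemma}\label{l:test}
Let an affine distributed control have $J\le4\lambda$. For each test, with penalty
$\pi$, the energy spent in its window plus $M\E\pi^2$ is at least
$2\lambda-O(\log\lambda)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:real}(b), $\E\pi^2\le5\lambda/M$ for large $\lambda$. Call $d$ the
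responder of a query, and $s$ the responder of a match. By Lemma~\ref{l:steer},
the responder's energy in the window plus $M\E\pi^2$ is at least $\lambda$. It
suffices to show that the energy $\mathcal E'$ of all other clusters in the window
is at least $\lambda-O(\log\lambda)$.

We use the following consequence of Lemma~\ref{l:facts}(b). Suppose that all
variables there are jointly Gaussian, and that $\zeta$ is scalar with
$d\zeta=\psi(t)(\alpha\,dt+dw')$ for a deterministic $\psi$. Errors are then
independent of $\cY_t$, so $\Lambda=\E[\tilde\zeta\tilde h^\top]$. The variance
$v=\E\tilde\zeta^2$ satisfies
\[
\dot v=\psi^2+2\psi\E[\tilde\zeta\tilde\alpha]-|\E[\tilde\zeta\tilde h]|^2
\ge-v\,\E(\tilde\alpha^2+|\tilde h|^2).
\]
Therefore
\begin{equation}\label{e:decay}
v(t_1)\ge v(t_0)\exp\Big(-\E\int_{t_0}^{t_1}(\tilde\alpha^2+|\tilde h|^2)dt\Big).
\end{equation}
In each application below, the underlying filtration is enlarged initially by
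variables independent of the Brownian motions being used.

\emph{Match.} Enlarge by $\mathcal B_k$ and $W_k^2$. Apply \eqref{e:decay} on
$[0,3]$ to $\zeta(t)=Z_k[0]+\int_0^t\varphi_1dY_k$, with initial information
$\mathcal B_k$ and observations $x_i^1$, $i\notin\cI_k$. Then $v(0)=1$ and
$\alpha=U_k$. By Lemma~\ref{l:real}(c), the controls in $s$ are adapted to this
information, so they contribute nothing to $\tilde h$. As $Y_s[2]$ is an estimate
of $\zeta(3)$, we get $e^{-\mathcal E'}\le v(3)\le\E\pi^2\le5\lambda/M$.

\emph{Query.} First enlarge by $\mathcal B_s$. Apply \eqref{e:decay} on $[0,j]$ to
the constant $\zeta=\xi_s$, with $\psi=\alpha=0$, initial information
$\mathcal B_s$, and observations $Z_s$ and all the $x_i^1$. The drift of $Z_s$ has
energy at most one on this interval, and $\mathcal E\le4\lambda$. So the
conditional variance of $\xi_s$ at time $j$ is at least one.

Now add the path of $Z_s$ on $[j,j+2]$ to this information, and call the result
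$\mathcal G$. The new noise is independent of $\xi_s$ and of the earlier
information. Since the conditional law of $\xi_s$ is Gaussian, precisions add:
\[
\operatorname{Var}(\xi_s|\mathcal G)\ge\Big(1+\int_j^{j+2}g_s^2dt\Big)^{-1}
\ge\frac1{2\lambda^2}.
\]
Finally, enlarge also by $W_s^2$ and apply \eqref{e:decay} on $[j,j+2]$, with
initial information $\mathcal G$ and observations all the $x_i^1$. By
Lemma~\ref{l:real}(c), the controls in $d$ contribute nothing to $\tilde h$. The
estimate $Z_s[j]/\lambda-Y_d[j+1]$ of $\xi_s$ has mean square error $\E\pi^2$.
Hence $e^{-\mathcal E'}/(2\lambda^2)\le5\lambda/M$.
\end{proof}

\subsection{Nonlinear controllers and the classification}
\begin{theorem}\label{th:nec}
Suppose that (G) fails. For any cluster sizes and any $\delta>0$, there are a
dimension $n$ and constant data satisfying (A1) and (A2), with $B_q,R_q,\Sigma_q$
independent of $q$, such that
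\[
J_{\rm aff}>(4/3-\delta)\,J_* .
\]
Consequently, $J_{\rm aff}=J_*$ for all dimensions and all data satisfying (A1)
and (A2) if and only if every cluster is public or private.
\end{theorem}
\begin{proof}
Let $s$ be neither public nor private. Then $s$ reaches some $d$ with
$s\notin\cN_d$, and there is a $k$ with $s\in\cN_k$ and $\cN_k\ne\cN_s$.

Let $\{x\}\in[-\frac12,\frac12)$ be the residue of $x$ modulo one. Since
$|\{x\}-x|\le2|x|\mathbf 1_{|x|\ge1/2}$, we have
\[
|\{a+b\}-a|\le5|b|+4|a|\mathbf 1_{|a|\ge1/4}.
\]
With the Gaussian tail bound, this gives
\begin{equation}\label{e:mod}
\{a+b\}=a+O(M^{-1/2})\quad\text{if }a\sim N(0,\lambda^{-2})
\text{ and }b=O(M^{-1/2}).
\end{equation}
In each of two cases we choose two tests with nonoverlapping windows, and a
control that is zero apart from three steering moves.

\emph{Case 1: $k\notin\cN_s$.} Use the match $(k,s)$ and the query $(s,d,3)$, and
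also send $Y_s$ to $d$. Both $k$ and $s$ know $\xi_s$. Let
\begin{itemize}
\item $k$ steer $Y_k[1]$ to $-\{\xi_s\}-Z_k[0]$;
\item $s$ steer $Y_s[2]$ to $-\{\xi_s\}$;
\item $d$ steer $Y_d[4]$ to $\{Z_s[3]/\lambda+Y_s[2]\}$.
\end{itemize}

\emph{Case 2: $k\in\cN_s$.} Now $s$ and $k$ observe each other. Name them $h$ and
$h'$ in such a way that there is a cluster $p\in\cN_h\setminus\cN_{h'}$. Both $h$
and $h'$ observe $s$, so $p\neq s$ and $h'\ne d$. Each of $p$ and $h$ reaches both
$h'$ and $d$. Use the queries $(p,h',3)$ and $(s,d,6)$. Also send $Y_h$ to $h'$ and
to $d$, and $Z_p$ to $d$. Let
\begin{itemize}
\item $h$ steer $Y_h[2]$ to $-\{\xi_p+\xi_s\}$;
\item $h'$ steer $Y_{h'}[4]$ to $\{Z_p[3]/\lambda+\xi_s+Y_h[2]\}$;
\item $d$ steer $Y_d[7]$ to $\{Z_s[6]/\lambda+Z_p[5]/M+Y_h[2]\}$.
\end{itemize}

In both cases each cluster evaluates its target from the approximations in
Lemma~\ref{l:real}(a), which are available before its move begins. So the control
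is distributed. Consider the responder of a query with source $q$ and index $j$.
By \eqref{e:beacon} and Lemma~\ref{l:steer}, the expression inside the braces of
its target equals an integer plus $W_q^2[j]/\lambda+O(M^{-1/2})$. By \eqref{e:mod}
and \eqref{e:beacon}, the penalty of that query is $O(M^{-1/2})$. So is the penalty
of the match in Case~1. Lemmas \ref{l:steer} and \ref{l:real}(b) now give
\[
J_*\le3\lambda+O(1).
\]
On the other hand, an affine control either costs more than $4\lambda$ or
satisfies Lemma~\ref{l:test} for both tests. Adding the two bounds and using
Lemma~\ref{l:real}(b), we obtain
\[
J_{\rm aff}\ge4\lambda-O(\log\lambda).
\]
Taking $\lambda$ large proves the first claim. The second follows from the first
and Theorem~\ref{th:suff}.
\end{proof}

The parameter $\varepsilon$ was chosen after the cluster sizes. The theorem is
therefore consistent with asymptotic optimality of affine controllers per agent,
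where the data stay fixed while the population grows.

\section{Conclusion}\label{s:con}
For Gaussian mean field social systems with state observations, nondegenerate
noise, coupling along edges and a common signaling index, affine distributed
controllers suffice for all data exactly on the graphs whose clusters are all
public or private. On those graphs the optimal cost is \eqref{e:value}. This is an
equality of infima, and we do not claim that a minimizing gain exists. Our
counterexamples use a large state dimension, so the classification for scalar
agents remains open. So does the size of the worst ratio $J_{\rm aff}/J_*$ on a
given graph that violates (G).

\end{document}
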